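# WHEN THE NOISE HAS MEMORY: EXACT SAMPLE COMPLEXITY OF DECISION IDENTIFICATION WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent Gaussian observations, certifying an $\epsilon$-correct decision takes $H_\epsilon\log(1/\delta)$ samples to leading order, where $H_\epsilon$ is the characteristic time of the observable quotient. We remove the independence assumption. For stationary Gaussian noise under a polynomial growth condition, the optimal stopping time is determined by a game over ordered query schedules. We evaluate this game for a family containing invertible ARMA, long-memory, antipersistent and differenced noise, and obtain matching upper and lower bounds with exact constants at every parameter. If the spectral density behaves like $|\omega|^{2\alpha}$ at the origin, the complexity is a constant times either $\log(1/\delta)$ or $\log(1/\delta)^{1/(1+2\alpha)}$, and we determine which. When the spectrum is only known to lie in a compact class of positive continuous densities, we again identify the optimal coefficient. Its variational formula allows queries to react to recent noise, and forbidding this can strictly worsen the coefficient.

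## 1 Introduction

Measurements taken one after another rarely have independent errors. Electricity demand follows the weather, the audience of a platform changes over the day, and an instrument drifts. A learner who must certify a decision from such data chooses how often to use each query and also when to use it. Comparing two options in adjacent rounds cancels a slow disturbance, while comparing them a month apart does not.

We study this problem in the linear decision model of Anonymous (2027). Their main result, Theorem 3.4, assumes independent Gaussian observations and a query span containing all decision differences. It shows that the optimal expected stopping time is $(H_\epsilon+o(1))\log(1/\delta)$. We ask what replaces this formula when the errors are dependent, and what changes when the dependence is unknown.

Characteristic times go back to Chernoff (1959). They are attained by Track-and-Stop (Garivier & Kaufmann, 2016) and, with several correct answers, by its sticky variant (Degenne & Koolen, 2019). Recent work gives finite-confidence guarantees (Poiani et al., 2026) and studies optimal rates for sequential testing and bandit identification (Degenne & Serré, 2026). In a bandit model, the law of an observation depends only on the current query. The closest results with dependence concern Markov observations (Nitinawarat & Veeravalli, 2015; Moulos, 2019; Karthik et al., 2024), where the complexity remains proportional to $\log(1/\delta)$. For fixed samples, Grenander (1954) expressed regression information through spectral measures, Kiefer & Wynn (1984) designed treatment sequences under autoregressive errors, and Adenstedt (1974) found the optimal variance for estimating a mean under a spectral singularity. We know of no exact fixed-confidence complexity for active identification under long memory, spectral zeros or an unknown spectrum.

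**Contributions.** *(i) Exact theory under dependent noise.* We characterize the stopping time by a finite-horizon scheduling game (Theorem 3.2). We then compute its exact exponent and constant in three regimes (Theorem 3.3). The characteristic time of Anonymous (2027) is the case of a constant spectrum.

*(ii) The price of ignoring order.* For comparisons between queries, the effective noise level is the minimum of the spectral density, up to a factor $\pi^2/4$. Schedules with the same query frequencies can be worse by an arbitrarily large factor (Section 4.1).

*(iii) The price of an unknown spectrum.* We find the optimal coefficient over any compact class of positive continuous spectra (Theorem 4.2), and show that feedback from the noise can strictly improve it (Proposition 4.3).

## 2 Setting

**Decisions and queries.** Let $\mathcal V\subset\mathbb R^d$ be the finite set of policy aggregates and $\Theta=\{\theta:\|\theta\|_2\le S\}$. The regret of $v$ is $r_\theta(v)=\max_{u\in\mathcal V}\langle\theta,v-u\rangle$. For a fixed $\epsilon>0$, the answer $v$ is correct if $r_\theta(v)\le\epsilon$. Queries $a_1,\dots,a_K$ have mean vector $\mu=B\theta$, where $\mu_j=\langle a_j,\theta\rangle$. Define the compact sets
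$$\mathcal M=B\Theta,\qquad \mathcal A_v=\operatorname{cl}\{B\theta':\theta'\in\Theta,\ r_{\theta'}(v)>\epsilon\}.$$
If some $\mathcal A_v$ is empty, no sampling is needed, and we exclude this case. Our only geometric assumption is the *separation condition*
$$\bigcap_{v\in\mathcal V}\mathcal A_v=\varnothing. \tag{1}$$

**Noise.** In round $t$ the learner chooses $J_t$ and sees $Y_t=\mu_{J_t}+\xi_t$. The sequence $(\xi_t)_{t\in\mathbb Z}$ is centered, stationary, Gaussian and independent of the learner's internal randomness. It has a nonzero spectral density $f$, normalized by
$$\mathbb E[\xi_0\xi_k]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega .$$
Independent noise corresponds to $f\equiv\sigma^2$. The covariance matrix $\Sigma_t$ of $(\xi_1,\dots,\xi_t)$ is positive definite. The learner knows $f$, except in Section 4.2.

**Stopping rules.** A procedure is *correct* if, for every $\theta\in\Theta$, it stops and returns a correct answer with probability at least $1-\delta$. We write $\tau$ for its stopping time and $\hat v$ for its answer, and put $L=\log(1/\delta)\ge1$. Asymptotic statements concern families of procedures indexed by $\delta\downarrow0$.

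## 3 Exact Theory under Dependent Noise

### 3.1 The scheduling game

A *schedule* is a word $w\in[K]^t$. For $h\in\mathbb R^K$, let $h_w=(h_{w_1},\dots,h_{w_t})$, and define the symmetric information matrix $V(w)$ by
$$\|h\|_w^2=h^\top V(w)h=h_w^\top\Sigma_t^{-1}h_w .$$
The value of the $t$-round game, and the horizon at which it reaches $L$, are
$$G_t(\mu)=\max_{v\in\mathcal V}\ \max_{w\in[K]^t}\ \min_{\mu'\in\mathcal A_v}\tfrac12\|\mu-\mu'\|_w^2,\qquad T(\mu,L)=\inf\{t:G_t(\mu)\ge L\}. \tag{2}$$
Two scalars measure the information carried by a constant signal and by the best bounded signal:
$$\ell_t=\mathbf 1^\top\Sigma_t^{-1}\mathbf 1,\qquad c_t=\max_{x\in[-1,1]^t}x^\top\Sigma_t^{-1}x .$$
The noise is *tempered* if, for some $C>0$ and all $t$,
$$\ell_{2t}\le C\ell_t,\qquad c_{2t}\le Cc_t,\qquad \ell_t\ge t^{1/C}/C .$$
This holds whenever $f$ lies between two positive constants. It also holds for the unbounded and vanishing spectra of Section 3.2.

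**Proposition 3.1 (Feasibility).** *For tempered noise, correct procedures exist for every $\delta$ if and only if (1) holds. The span condition $\operatorname{span}(\mathcal V-\mathcal V)\subseteq\operatorname{span}\{a_j\}$ implies (1).*

Condition (1) is the usual finiteness condition for multiple-answer problems (Poiani et al., 2026). It is strictly weaker than the span condition. For example, take the single query $(1,0)$ and $\mathcal V=\{(0,0),(1,b)\}$ with $0<bS<\epsilon<S$.

**Theorem 3.2 (The scheduling game determines the stopping time).** *Assume (1) and tempered noise. Fix $\mu\in\mathcal M$ and $\eta\in(0,1)$. Every correct procedure satisfies*
$$\Pr\nolimits_\mu\big(\tau<T(\mu,(1-\eta)L)\big)\to0. \tag{3}$$
*Algorithm 1, which depends on neither $\mu$ nor $\eta$, is correct and satisfies*
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_\mu[\tau]}{T(\mu,(1+\eta)L)}\le1. \tag{4}$$

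### 3.2 The characteristic time

We evaluate the game for
$$f(\omega)=|1-e^{i\omega}|^{2\alpha}g(\omega),\qquad \alpha>-\tfrac12,\quad g\text{ even, continuous and positive}. \tag{5}$$
This family contains stationary invertible ARMA noise ($\alpha=0$), ARFIMA noise with memory parameter $-\alpha$, fractional Gaussian noise with Hurst index $\frac12-\alpha$, and differenced white noise ($\alpha=1$).

Each regime uses one of the following objects.

- For a stationary law $\nu$ on query sequences, $F_{\nu,h}$ is the spectral measure of $(h_{J_t})$. Thus $\int e^{ik\omega}dF_{\nu,h}=\mathbb E_\nu[h_{J_0}h_{J_k}]$.
- The *shift margin* is $s_\star(\mu)=\max_v\inf\{|s|:\mu+s\mathbf 1\in\mathcal A_v\}$, with $\inf\varnothing=\infty$. It is finite exactly when a common shift of the query means can reach every $\mathcal A_v$.
- For $\alpha>0$ and $\phi\in L^2[0,1]$, writing $\hat\psi(u)=\int\psi(s)e^{isu}ds$, let
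$$N_\alpha(\phi)=\sup_{\psi\in C_c^\infty(0,1)}\Big\{2\int_0^1\phi\psi-\mathcal D(\psi)\Big\},\qquad \mathcal D(\psi)=\frac1{2\pi}\int_{\mathbb R}|u|^{2\alpha}|\hat\psi(u)|^2du .$$

**Theorem 3.3 (Matching exponent and constant).** *Assume (1) and (5). For every $\mu\in\mathcal M$, every correct procedure satisfies*
$$\liminf_{\delta\downarrow0}\frac{\mathbb E_\mu[\tau]}{(\log(1/\delta)/\Gamma)^{1/\beta}}\ge1,$$
*and for Algorithm 1 this ratio tends to one. The exponent $\beta$ and the constant $\Gamma\in(0,\infty)$ are as follows.*

*(i) If $\alpha=0$, or if $\alpha<0$ and $s_\star(\mu)=\infty$, then $\beta=1$ and*
$$\Gamma=\max_v\ \max_{\nu\text{ stationary}}\ \min_{\mu'\in\mathcal A_v}\ \frac12\int\frac{dF_{\nu,\mu-\mu'}}{f}. \tag{6}$$

*(ii) If $\alpha<0$ and $s_\star(\mu)<\infty$, then $\beta=1+2\alpha<1$ and*
$$\Gamma=\frac{\kappa_\alpha\,s_\star(\mu)^2}{2g(0)},\qquad \kappa_\alpha=\frac{(\alpha!)^2}{(2\alpha)!\,(2\alpha+1)!}, \tag{7}$$
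*with factorials defined by the gamma function.*

*(iii) If $\alpha>0$, then $\beta=1+2\alpha>1$ and, with $q$ ranging over measurable maps from $[0,1]$ to the simplex $\Delta_K$,*
$$\Gamma=\max_v\ \max_q\ \min_{\mu'\in\mathcal A_v}\ \frac{N_\alpha\big(\langle q(\cdot),\mu-\mu'\rangle\big)}{2g(0)}. \tag{8}$$

For $f\equiv\sigma^2$, the integral in (6) equals $\sigma^{-2}\sum_j\nu(J_0=j)(\mu_j-\mu_j')^2$. Hence $1/\Gamma=H_\epsilon$, the characteristic time of Anonymous (2027), including when the parameter ball is active.

For autoregressive noise $\xi_t=\sum_{k=1}^p\varphi_k\xi_{t-k}+\sigma e_t$, the integral is
$$\sigma^{-2}\,\mathbb E_\nu\Big(h_{J_0}-\sum_{k=1}^p\varphi_kh_{J_{-k}}\Big)^2,\qquad h=\mu-\mu'.$$
For each $v$, (6) is then a finite-dimensional concave program over the law of $p+1$ consecutive queries. Treating a design as a stationary process follows Kiefer & Wynn (1984).

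Long memory divides decisions into two classes. Choosing the best of $K$ queried items is unaffected by a common shift, so it falls under (i). Deciding the signs of means, as in the family $\mathcal F_n$ of Anonymous (2027), falls under (ii), where no procedure achieves $O(\log(1/\delta))$. In regime (iii), every decision takes $o(\log(1/\delta))$ samples.

### 3.3 The attaining rule

Let $\varepsilon\in\{\pm1\}^s$ attain $c_s$. For each ordered pair of queries $(j,k)$, including $j=k$, form the word that plays $j$ where $\varepsilon$ is positive and $k$ elsewhere. The *probe* $p_s$ is the concatenation of these $K^2$ words.

With $J=(J_1,\dots,J_t)$, $Y=(Y_1,\dots,Y_t)$ and $V_t=V(J)$, define
$$\hat\mu_t=\arg\min_{m\in\mathbb R^K}\big\{\|m\|_2^2+(Y-m_J)^\top\Sigma_t^{-1}(Y-m_J)\big\},$$
$$\rho_t(x)=\max_{m\in\mathcal M}\|m\|_2+\sqrt{2x+\log\det(I+V_t)} .$$

**Algorithm 1 (Probe and plan).** Set $\lambda=\lceil\log(e+L)\rceil$. In phase $r=0,1,2,\dots$:

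1. Play the probe $p_{2^r}$. Let $\hat\mu$ be the estimate at its end.
2. If $n=T(\hat\mu,L+L^{3/4})$ is at most $\lambda2^r$, play a schedule attaining $G_n(\hat\mu)$. We call this schedule a *plan*.

After each observation, stop and return $v$ if some $v$ satisfies $\min_{\mu'\in\mathcal A_v}\|\hat\mu_t-\mu'\|_{V_t}>\rho_t(L)$.

Using a short preliminary experiment to choose a design is an idea of Kiefer & Sacks (1963). The difficulty here is that information can grow at different polynomial rates in different directions. The probe controls the estimation error in the norm of every candidate plan at once.

## 4 The Price of Dependence

### 4.1 What the order of queries is worth

Let
$$\Gamma^0=\max_v\max_{q\in\Delta_K}\min_{\mu'\in\mathcal A_v}\tfrac12\mathbb E_{J\sim q}(\mu_J-\mu'_J)^2$$
be the information rate for independent unit-variance noise. Define $\Gamma^{\rm c}$ in the same way, with the variance over $J\sim q$ in place of the second moment.

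**Proposition 4.1 (The quietest frequency).** *In regime (i),*
$$\frac4{\pi^2}\,\frac{\Gamma^{\rm c}}{\min f}\ \le\ \Gamma\ \le\ \frac{\Gamma^0}{\min f}.$$

The lower bound switches between two queries at the frequency where the noise is weakest. This is the principle of the switched radiometer (Dicke, 1946).

For example, let both the queries and the answers be $(1,0)$ and $(0,1)$, with $\theta=0$ and $S>\epsilon$. Then $\Gamma^0=\Gamma^{\rm c}=\epsilon^2/8$. The alternatives $\pm(\epsilon/2,-\epsilon/2)$ bound the rates of three designs, each of which uses both queries equally often.

| Design | Information rate, in units of $\epsilon^2/8$ |
|---|---|
| Round robin | at most $1/f(\pi)$ |
| Two long runs | at most $1/f(0)$ |
| Independent fair coin flips | at most $\frac1{2\pi}\int 1/f$ |
| Optimal schedule | at least $4/(\pi^2\min f)$ |

Let $f$ equal one except for dips of width $b$ and minimum value $b$ at $\pm\pi/2$. As $b\downarrow0$, the first three rates stay bounded and the last diverges.

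### 4.2 What an unknown spectrum costs

Let $\mathfrak F$ be a set of even, positive, continuous spectral densities that is compact in the supremum norm. A procedure must now be correct for every $(\theta,f)\in\Theta\times\mathfrak F$.

Write $\xi_t=\sum_{k\ge0}b_ke_{t-k}$ for the Wold representation under $f$, with standard normal innovations $e_t$. A *feedback law* $\nu$ is the law of a jointly stationary sequence $(J_t,e_t)_{t\in\mathbb Z}$ in which each $e_t$ is standard normal and independent of $\big((J_s)_{s\le t},(e_s)_{s<t}\big)$. Let $F^f_{\nu,h}$ be the spectral measure of $(\xi_t+h_{J_t})$, and set
$$D_\nu(\mu',f')=\frac12\left[\int\frac{dF^f_{\nu,\mu-\mu'}}{f'}-1+\frac1{2\pi}\int_{-\pi}^{\pi}\log\frac{f'}f\,d\omega\right],$$
$$\Gamma^{\mathfrak F}(\mu,f)=\sup_\nu\ \max_v\ \min_{(\mu',f')\in\mathcal A_v\times\mathfrak F}D_\nu(\mu',f'). \tag{9}$$

**Theorem 4.2 (Characteristic time for an unknown spectrum).** *Assume (1). Then $0<\Gamma^{\mathfrak F}<\infty$, and every procedure that is correct over $\mathfrak F$ satisfies*
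$$\liminf_{\delta\downarrow0}\frac{\mathbb E_{\mu,f}[\tau]}{\log(1/\delta)}\ge\frac1{\Gamma^{\mathfrak F}(\mu,f)}.$$
*For each $\eta>0$, one such procedure has limit superior at most $(1+\eta)/\Gamma^{\mathfrak F}(\mu,f)$ at every $(\mu,f)\in\mathcal M\times\mathfrak F$.*

With a known spectrum, the plan in Algorithm 1 never reacts to the noise. Such reactions can matter when the spectrum is unknown.

**Proposition 4.3 (Feedback strictly helps).** *There is an instance with two queries, two candidate spectra and independent true noise in which restricting (9) to laws with $(J_t)$ independent of $(e_t)$ strictly lowers its value.*

An alternative must explain the residuals $Y_t-\mu'_{J_t}$ as noise. Feedback shapes their autocorrelation so that they fit the candidate spectra poorly. A related mechanism underlies Gaussian feedback capacity (Cover & Pombra, 1989; Kim, 2010).

## 5 Conclusion

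Under dependent Gaussian noise, a game over schedules takes the place of the game over allocations. It gives the exact leading term of the sample complexity for every spectrum in (5), and memory can change the exponent as well as the constant. For an unknown spectrum, the corresponding game is over feedback laws.

These results are asymptotic in $\delta$, and the planning steps use exhaustive search. We do not evaluate the constants for singularities at nonzero frequencies, and Theorem 4.2 does not cover an unknown exponent $\alpha$.

## A Proofs

Constants $C$ may change from line to line. They depend on the model and the noise, but not on time or on $\delta$.

### A.1 Auxiliary results

By (1) and compactness,
$$\zeta:=\min_{\mu\in\mathcal M}\max_v\operatorname{dist}_\infty(\mu,\mathcal A_v)>0 .$$
We repeatedly use the identity
$$x^\top\Sigma_t^{-1}x=\max_{y\in\mathbb R^t}\{2\langle x,y\rangle-y^\top\Sigma_ty\}. \tag{10}$$

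**Whitening.** Gram–Schmidt gives an infinite lower triangular matrix $W$ such that $\tilde e=W\xi$ has independent standard normal entries. Let $\mathbf u_j$ be the standard basis of $\mathbb R^K$ and put $\tilde a_t=\sum_{s\le t}W_{ts}\mathbf u_{J_s}$. Then $\tilde a_t$ is predictable, and
$$(WY)_t=\langle\tilde a_t,\mu\rangle+\tilde e_t,\qquad V_t=\sum_{s\le t}\tilde a_s\tilde a_s^\top .$$
For $h=\mu-\mu'$, the log-likelihood ratio of $\mu$ against $\mu'$ after $t$ rounds is
$$Z_t+\tfrac12\|h\|_{V_t}^2,\qquad Z_t=\sum_{s\le t}\langle\tilde a_s,h\rangle\tilde e_s. \tag{11}$$
Under $\Pr_\mu$, the process $\exp(uZ_t-u^2\|h\|_{V_t}^2/2)$ is a mean-one martingale for each real $u$.

The expectation of (11) is at most $c_t\|h\|_\infty^2/2$. So the law of the first $t$ rounds is continuous in $\mu$ in total variation. Passing to the closure for fixed $t$, and then letting $t\to\infty$, shows that every correct procedure satisfies
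$$\Pr\nolimits_{\mu'}(\tau<\infty,\ \hat v=v)\le\delta\qquad\text{for all }\mu'\in\mathcal A_v. \tag{12}$$

We use three published results.

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 2, applied to the whitened model). For every $x>0$, the event
$$\mathcal E_x=\{\|\hat\mu_t-\mu\|_{I+V_t}\le\rho_t(x)\text{ for all }t\}$$
has probability at least $1-e^{-x}$ under any sampling rule.

**Fact 2** (Adenstedt, 1974). Under (5), the best linear unbiased estimator of a constant mean has variance asymptotic to $g(0)\kappa_\alpha^{-1}t^{-1-2\alpha}$. Equivalently, $\ell_t\sim\kappa_\alpha t^{1+2\alpha}/g(0)$.

**Fact 3** (Szegő–Kolmogorov theory; Grenander & Szegő, 1958). For positive continuous $f$, we have $t^{-1}\log\det\Sigma_t\to\frac1{2\pi}\int\log f$. The noise has a Wold representation with $\sum_kb_ke^{ik\omega}=\sqrt f\exp(\frac i2\widetilde{\log f})$. The tilde denotes harmonic conjugation, which is a contraction of $L^2$.

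**Lemma A.1 (Schedules and probes).** *If $w'$ is a contiguous part of $w$, then $\|h\|_{w'}\le\|h\|_w$. Moreover $\|h\|_{p_s}\ge\sqrt{\ell_s}\|h\|_\infty$. For tempered noise, every $w$ of length at most $\lambda s$ satisfies*
$$\|h\|_w\le C\lambda^C\|h\|_{p_s}. \tag{13}$$

*Proof.* For the first claim, restrict $y$ in (10) to the positions of $w'$ and use stationarity. The same argument shows that $\ell_t$ and $c_t$ are nondecreasing. The constant words in $p_s$ give the second claim.

Let $m$ and $o$ be the midpoint and half-length of $[\min_jh_j,\max_jh_j]$. The probe contains words with signals $m\mathbf 1+o\varepsilon$ and $m\mathbf 1-o\varepsilon$. The triangle inequality therefore gives
$$\|h\|_{p_s}\ge\max\{|m|\sqrt{\ell_s},\ o\sqrt{c_s}\},\qquad \|h\|_w\le|m|\sqrt{\ell_{\lambda s}}+o\sqrt{c_{\lambda s}} .$$
Iterating the two doubling inequalities proves (13). □

For tempered noise, $V_t\preceq c_tI\preceq Ct^CI$. Lemma A.1 also gives $G_{K^2s}(\mu)\ge\zeta^2\ell_s/2$. Consequently, for $\mu\in\mathcal M$,
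$$L^{1/C}/C\le T(\mu,L)\le CL^C,\qquad \rho_t(x)\le C+\sqrt{2x+C\log(2t)}. \tag{14}$$

### A.2 Proofs for Section 3.1

**Theorem 3.2: lower bound.** Put $T=T(\mu,(1-\eta)L)$. Choose a $c_T^{-1/2}$-net $\mathcal N_v\subseteq\mathcal A_v$ in the supremum norm. By (14), it can be taken to have at most $CL^C$ points.

Suppose $\tau<T$ and $\hat v=v$. The realized schedule is a candidate in (2), so some $\mu'\in\mathcal N_v$ satisfies
$$\|\mu-\mu'\|_{V_\tau}\le\sqrt{2(1-\eta)L}+1.$$
For large $L$, one of the following events therefore occurs:
$$A_{v,\mu'}=\big\{\tau<T,\ \hat v=v,\ \tfrac12\|\mu-\mu'\|_{V_\tau}^2\le(1-\eta/2)L\big\}.$$

On $A_{v,\mu'}\cap\{Z_\tau\le\eta L/4\}$, the log-likelihood ratio (11) is at most $(1-\eta/4)L$. By (12) and a change of measure, this event has $\Pr_\mu$-probability at most $e^{-\eta L/4}$.

On the rest of $A_{v,\mu'}$, the exponential martingale with $u=\eta/8$ exceeds $e^{\eta^2L/64}$. By Ville's inequality, this has probability at most $e^{-\eta^2L/64}$. A union bound over the polynomially many pairs $(v,\mu')$ proves (3).

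**Theorem 3.2: correctness and a tail bound.** On $\mathcal E_x$, the triangle inequality shows that Algorithm 1 has stopped by any time $t$ with
$$\max_v\min_{\mu'\in\mathcal A_v}\|\mu-\mu'\|_{V_t}>\rho_t(L)+\rho_t(x). \tag{15}$$
Phase $r$ ends by time $(K^2+\lambda)2^{r+1}$. After its probe, the left side of (15) is at least $\zeta\sqrt{\ell_{2^r}}\ge2^{r/C}/C$. By (14), the right side is at most $C\sqrt{L+x+r}$. Thus $\tau\le C(L+x)^C$ on $\mathcal E_x$.

Integrating this tail bound gives $\mathbb E[\tau^2]\le CL^C$, so $\tau$ is almost surely finite. On $\mathcal E_L$, the stopping test implies $\mu\notin\mathcal A_{\hat v}$. Hence the algorithm is correct.

**Theorem 3.2: the leading term.** Take $x=\log^2L$. By Cauchy–Schwarz, $\mathbb E[\tau\mathbf 1_{\mathcal E_x^c}]\to0$, so we may work on $\mathcal E_x$.

Put $T=T(\mu,(1+\eta)L)$, and let $r_\star$ be the first $r$ with $\lambda2^r\ge T$. By (14), $T/\lambda\to\infty$. The probes through phase $r_\star$ therefore use at most $4K^2T/\lambda=o(T)$ rounds.

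In each phase $r\le r_\star$, (13) and (14) give, for large $L$,
$$\|\hat\mu-\mu\|_w\le C\lambda^C\rho_t(x)\le(\log L)^{C}\qquad\text{for all }w\text{ of length at most }\lambda2^r. \tag{16}$$
In phase $r_\star$ this implies $G_T(\hat\mu)\ge L+L^{3/4}$. So, unless the algorithm has already stopped, it plays a plan by phase $r_\star$. The first plan has length at most $T$. In phase $r_\star$ this follows from the last inequality, and in an earlier phase it follows from $\lambda2^r<T$.

At the end of that plan, Lemma A.1 and (16) bound the left side of (15) below by
$$\sqrt{2(L+L^{3/4})}-(\log L)^C\ge\sqrt{2L}+\tfrac12L^{1/4}.$$
The right side is at most $\sqrt{2L}+C\log L$. Hence $\tau\le T+o(T)$ on $\mathcal E_x$, which proves (4). □

**Proposition 3.1.** Sufficiency is part of Theorem 3.2. If some $\mu$ belongs to every $\mathcal A_v$, then (12) gives $1-\delta\le|\mathcal V|\delta$, which fails for small $\delta$.

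Under the span condition, each regret is a continuous function of $B\theta$. An answer $v$ with zero regret at $\theta$ then has $B\theta\notin\mathcal A_v$, which proves (1). □

### A.3 Proof of Theorem 3.3

It suffices to prove that the noise is tempered and that $G_t(\mu)\sim\Gamma t^\beta$ with $0<\Gamma<\infty$. Then $T(\mu,L)\sim(L/\Gamma)^{1/\beta}$, and we let $\eta\downarrow0$ in Theorem 3.2.

First suppose $\alpha\le0$. Then $1/f$ is continuous, with value zero at the origin if $\alpha<0$. Averaging over sign vectors and using $\Sigma_t\succeq(\min f)I$ give
$$t/\mathbb E\xi_0^2\le\operatorname{tr}\Sigma_t^{-1}\le c_t\le t/\min f .$$
Together with Fact 2, this shows that the noise is tempered. The next lemma is a uniform version of the approximation underlying Grenander (1954).

**Lemma A.2 (Finite-range approximation).** *Let $\alpha\le0$ and $\eta>0$. There are a real even trigonometric polynomial $P=\sum_{|k|\le n}P_ke^{ik\omega}$ with $\|P-1/f\|_\infty\le\eta$ and a constant $C_\eta$ such that, for all $t$ and $x\in\mathbb R^t$,*
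$$\Big|x^\top\Sigma_t^{-1}x-\sum_{r,s\le t}P_{r-s}x_rx_s\Big|\le\eta\|x\|_2^2+C_\eta\|x\|_2\|x\|_\infty .$$

*Proof.* For any $\eta'>0$, we can choose $P$ with $\|P\sqrt f-1/\sqrt f\|_\infty\le\eta'$. When $\alpha=0$, this is Weierstrass approximation. When $\alpha<0$, first approximate $1/\sqrt f$ by an even continuous function $\chi$ that vanishes near zero. The function $k=|1-e^{i\omega}|^2\sqrt f$ is bounded, and it is continuous and positive away from zero. Approximate $\chi/k$ by an even trigonometric polynomial and multiply that polynomial by $|1-e^{i\omega}|^2$.

This choice gives
$$|P-1/f|\le\eta'/\sqrt{\min f},\qquad 2P-P^2f\ge1/f-\eta'^2 .$$

Write $\hat x=\sum_sx_se^{is\omega}$, and take integrals with respect to $d\omega/2\pi$. The objective in (10) equals $\int(2\operatorname{Re}\hat x\overline{\hat y}-f|\hat y|^2)$. Completing the square gives $x^\top\Sigma_t^{-1}x\le\int|\hat x|^2/f$.

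For the reverse bound, obtain $x'$ from $x$ by setting its first and last $n$ entries to zero. Then $\|x-x'\|_2\le\sqrt{2n}\|x\|_\infty$, and $\hat y=P\hat x'$ defines a vector supported on $\{1,\dots,t\}$. Its objective value is
$$\int|\hat x'|^2(2P-P^2f)+2\langle x-x',y\rangle\ \ge\ \int\frac{|\hat x|^2}f-\eta'^2\|x\|_2^2-C_\eta\|x\|_2\|x\|_\infty .$$
Finally, $\sum_{r,s}P_{r-s}x_rx_s=\int P|\hat x|^2$. Taking $\eta'$ small proves the lemma. □

**Regime (i).** Define $M(\nu)$ by $h^\top M(\nu)h=\int dF_{\nu,h}/f$. We claim that the set $\{V(w)/t:w\in[K]^t\}$ converges to $\{M(\nu):\nu\text{ stationary}\}$ in Hausdorff distance. Each $F_{\nu,h}$ has mass at most $\|h\|_\infty^2$. By Lemma A.2, it therefore suffices to compare, for a fixed $P$, the quadratic forms
$$\frac1t\sum_{r,s\le t}P_{r-s}h_{w_r}h_{w_s}\qquad\text{and}\qquad\sum_kP_k\,\mathbb E_\nu[h_{J_0}h_{J_k}].$$

Given $w$, repeat it periodically and apply a uniform random shift. The resulting law $\nu$ is stationary, and the two forms differ by $O(1/t)$.

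Given $\nu$, concatenate independent samples from $\nu$ of length $\lfloor\sqrt t\rfloor$ and truncate at length $t$. Terms that cross block boundaries or lie in the last block contribute $O(t^{-1/2})$. The other blocks contribute independent terms of size $O(t^{-1/2})$. By Chebyshev's inequality, the first form converges in probability to the second, uniformly in $\nu$. This proves the claim.

The map $M\mapsto\min_{\mu'\in\mathcal A_v}\frac12\|\mu-\mu'\|_M^2$ is Lipschitz, so $G_t/t$ converges to (6). The maximum is attained because the stationary laws form a weakly compact set and $M(\nu)$ is a uniform limit of continuous functions of $\nu$.

For positivity, let $\nu_0$ draw queries independently and uniformly. If $\bar h$ is the average of the coordinates of $h$, then
$$h^\top M(\nu_0)h=\frac{\bar h^2}{f(0)}+\operatorname{Var}(h_{J_0})\,\frac1{2\pi}\int\frac{d\omega}f. \tag{17}$$
This vanishes only at $h=0$ when $\alpha=0$, and only on $\mathbb R\mathbf 1$ when $\alpha<0$. In regime (i), some compact set $\mu-\mathcal A_v$ avoids this null space. Hence $\Gamma>0$.

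**Regime (ii).** By (1), $s_\star>0$. Every $\mathcal A_v$ contains a point $\mu+s\mathbf 1$ with $|s|\le s_\star$, so $G_t\le s_\star^2\ell_t/2$.

For the converse, draw $w\in[K]^t$ from $\nu_0$ and put $y=\Sigma_t^{-1}\mathbf 1$. If $u\in\mathbb R^K$ has coordinate sum zero, then $\mathbf 1^\top V(w)u=\langle y,u_w\rangle$ has mean zero and variance at most
$$\|y\|_2^2\|u\|_2^2\le\ell_t\|u\|_2^2/\min f .$$
Apply Chebyshev's inequality to a basis of such vectors $u$, and combine it with the convergence in probability proved above. We obtain schedules $w^t$ with
$$V(w^t)/t\to M(\nu_0),\qquad|\mathbf 1^\top V(w^t)u|\le C\sqrt{\ell_t}\,\|u\|_2\quad\text{for all }u\perp\mathbf 1 .$$

Let $v$ attain $s_\star$, and let $h_t$ minimize $\|h\|_{w^t}$ over $\mu-\mathcal A_v$. Write $h_t=s_t\mathbf 1+u_t$ with $u_t\perp\mathbf 1$. Since $\|h_t\|_{w^t}^2\le s_\star^2\ell_t=o(t)$, equation (17) forces $u_t\to0$. As $\mathcal A_v$ is closed, $\liminf|s_t|\ge s_\star$. Therefore
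$$2G_t\ge\|h_t\|_{w^t}^2\ge s_t^2\ell_t-C\sqrt{\ell_t}\ge(s_\star^2-o(1))\ell_t .$$
Fact 2 now gives (7).

**Regime (iii).** For $x\in\mathbb R^t$, let $\phi_x(s)=x_{\lceil ts\rceil}$ be its step function on $(0,1]$.

**Lemma A.3 (Continuum limit).** *Let $\alpha>0$. Then $c_t\le Ct^{1+2\alpha}$. If, along a sequence of times, $x^t\in\mathbb R^t$ and $\phi_{x^t}\to\phi$ weakly in $L^2$, then*
$$t^{-1-2\alpha}\,(x^t)^\top\Sigma_t^{-1}x^t\to N_\alpha(\phi)/g(0).$$

*Proof.* For $z\in\mathbb R^t$, let $\Phi_z(u)=t^{-1}\sum_sz_se^{isu/t}$ on $|u|\le\pi t$, and let $\Phi_z$ be zero elsewhere. Then
$$\int\phi_x\phi_z=\frac1{2\pi}\int\Phi_x\overline{\Phi_z},\qquad|\Phi_z|\le\|\phi_z\|_2 .$$
Substituting $y=t^{2\alpha}z$ in (10) gives
$$t^{-1-2\alpha}x^\top\Sigma_t^{-1}x=\max_z\Big\{2\int\phi_x\phi_z-\mathcal D_t(z)\Big\},\qquad\mathcal D_t(z)=\frac1{2\pi}\int t^{2\alpha}f(u/t)|\Phi_z(u)|^2du. \tag{18}$$
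The weight $t^{2\alpha}f(u/t)$ converges pointwise to $g(0)|u|^{2\alpha}$. On $|u|\le\pi t$, it lies between fixed positive multiples of $|u|^{2\alpha}$.

Splitting Parseval's identity at $|u|=1$ gives $\|\phi_z\|_2^2\le\pi^{-1}\|\phi_z\|_2^2+C\mathcal D_t(z)$. Hence $\|\phi_z\|_2^2\le C\mathcal D_t(z)$, and (18) is at most $C\|\phi_x\|_2^2$. This proves the bound on $c_t$.

For the limit inferior, fix $\psi\in C_c^\infty(0,1)$ and take $z_s=\psi(s/t)$. Then $\phi_z\to\psi$ in $L^2$ and $\Phi_z\to\hat\psi$ pointwise. Summation by parts gives $|\Phi_z(u)|\le C_k(1+|u|)^{-k}$ for every $k$. Dominated convergence yields $\mathcal D_t(z)\to g(0)\mathcal D(\psi)$. Taking the supremum over $\psi$ gives the lower bound $N_\alpha(\phi)/g(0)$.

For the limit superior, let $z^t$ be the maximizer in (18). The maximum equals $\mathcal D_t(z^t)$, which is therefore bounded. Pass to a subsequence that realizes the limit superior and on which $\phi_{z^t}$ converges weakly to some $\psi\in L^2[0,1]$. Then $\Phi_{z^t}\to\hat\psi$ and $\Phi_{x^t}\to\hat\phi$ pointwise and boundedly. By Cauchy–Schwarz,
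$$\int_{|u|>U}|\Phi_{x^t}\Phi_{z^t}|\le CU^{-\alpha}.$$
It follows that $\int\phi_{x^t}\phi_{z^t}\to\int\phi\psi$. Fatou's lemma gives $\liminf\mathcal D_t(z^t)\ge g(0)\mathcal D(\psi)$. So the limit superior is at most $2\int\phi\psi-g(0)\mathcal D(\psi)$.

The function $\psi$ lies in the Sobolev space $H^\alpha(\mathbb R)$ and is supported in $[0,1]$. Contracting it toward $1/2$ and mollifying approximates it in $H^\alpha$ by members of $C_c^\infty(0,1)$. The last bound is therefore at most $N_\alpha(\phi)/g(0)$. □

Since $\ell_t\le c_t$, Lemma A.3 and Fact 2 show that the noise is tempered.

Associate with each schedule $w$ the profile $q_w(s)=\mathbf u_{w_{\lceil ts\rceil}}$. Every sequence of profiles has a weakly convergent subsequence, whose limit takes values in $\Delta_K$. Conversely, every measurable $q:[0,1]\to\Delta_K$ is a weak limit of such profiles. To see this, draw $w_s$ independently from the average of $q$ over $((s-1)/t,s/t]$ and apply the law of large numbers on intervals.

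Along any such convergent sequence, Lemma A.3 and polarization show that $V(w)/t^{1+2\alpha}$ converges to the matrix of the form $h\mapsto N_\alpha(\langle q(\cdot),h\rangle)/g(0)$. Thus $G_t/t^{1+2\alpha}$ converges to (8), and a weak limit of optimal schedules attains the maximum.

Finally, $N_\alpha(\phi)>0$ whenever $\phi\ne0$. The profile that devotes an interval of length $1/K$ to each query therefore gives a positive definite form. By (1), $\Gamma>0$. □

### A.4 Proofs for Section 4

**Proposition 4.1.** The measure $F_{\nu,h}$ has mass $\mathbb E_\nu h_{J_0}^2$, which gives the upper bound.

For the lower bound, let $\omega_0$ minimize $f$. Draw $j,k\sim q$ and a uniform phase $U$, independently. Play $j$ when $\cos(\omega_0t+U)>0$, and play $k$ otherwise. This law is stationary. Given $(j,k)$, the signal is a constant plus
$$\tfrac12(h_j-h_k)\operatorname{sgn}\cos(\omega_0t+U).$$
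The Fourier coefficients of $\operatorname{sgn}\cos$ at $\pm1$ equal $2/\pi$. Hence $F_{\nu,h}$ puts mass at least
$$\frac8{\pi^2}\cdot\frac{\mathbb E(h_j-h_k)^2}4=\frac4{\pi^2}\operatorname{Var}_{J\sim q}(h_J)$$
on $\{\pm\omega_0\}$. Substituting in (6) proves the claim. □

**Theorem 4.2.** Let $\mathcal X=\mathcal M\times\mathfrak F$, which is compact. All members of $\mathfrak F$ lie between constants $f_->0$ and $f_+<\infty$. Write $\gamma(\nu;\mu,f)$ for the quantity maximized over $\nu$ in (9).

*Step 1: moments and continuity.* The *moments* of a feedback law are the expectations of
$$\mathbf 1\{J_0=j,J_n=k\}\quad\text{and}\quad\mathbf 1\{J_0=j\}\xi_n,\qquad j,k\in[K],\ n\in\mathbb Z .$$
Empirical moments are the corresponding time averages. Together with $h$ and $f$, the moments determine the Fourier coefficients of $F^f_{\nu,h}$.

These measures have uniformly bounded mass, so $\Gamma^{\mathfrak F}$ is finite. The compact family $\{1/f':f'\in\mathfrak F\}$ is uniformly approximated by its Fejér means. Hence $\gamma$ is a uniformly continuous function of $(\mu,f)$ and of the moments, in the product topology.

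Changing $f$ changes each moment by at most the $\ell^2$ distance between the Wold coefficients, for every $\nu$. By Fact 3, these coefficients depend continuously on $f$ in $\ell^2$. Thus $\Gamma^{\mathfrak F}$ is continuous on $\mathcal X$.

*Step 2: likelihood ratios.* Up to a term that does not depend on the parameter, the log-likelihood is
$$\Lambda_t(\mu',f')=-\tfrac12z^\top\Sigma_t(f')^{-1}z-\tfrac12\log\det\Sigma_t(f'),\qquad z_s=\xi_s+(\mu-\mu')_{J_s}.$$
Pointwise inequalities between spectra imply the same inequalities between their covariance matrices. Therefore
$$|\Lambda_t(\mu',f')-\Lambda_t(\mu'',f'')|\le C\Big(t+\sum_{s\le t}\xi_s^2\Big)\big(\|\mu'-\mu''\|_\infty+\|f'-f''\|_\infty\big). \tag{19}$$

A stationary Gaussian sequence with a spectral density is mixing. So, almost surely, its empirical autocovariances converge, $\max_{s\le t}|\xi_s|=o(\sqrt t)$, and $t^{-1}\sum_{s\le t}\tilde e_s^2\to1$. On such a noise path, take any schedules of growing length whose empirical moments converge to those of a feedback law $\nu$. Lemma A.2 and Fact 3 give
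$$t^{-1}\big[\Lambda_t(\mu,f)-\Lambda_t(\mu',f')\big]\to D_\nu(\mu',f'). \tag{20}$$
By (19), this convergence is uniform on $\mathcal X$.

*Step 3: the lower bound.* Fix $\gamma_2>\gamma_1>\max\{\Gamma^{\mathfrak F}(\mu,f),0\}$. We show that $\Pr_{\mu,f}(\tau\le L/\gamma_2)\to0$. By passing to subsequences, it suffices to treat sequences $\delta_i$ for which $t_i=\lfloor L_i/\gamma_2\rfloor$ satisfies $\sum_i1/t_i<\infty$.

Run all the procedures on the same noise path. Set the query to $1$ before round one and after stopping. Let $\hat\nu_i$ be the empirical law of the first $t_i$ shifts of $(J_s,e_s)_{s\in\mathbb Z}$ under procedure $i$. Almost surely, its $e$-marginal converges to the standard Gaussian product law. Thus $(\hat\nu_i)$ is tight, and its limit points are stationary.

Let $\phi$ be a bounded continuous function of finitely many coordinates of $(J_{\le0},e_{<0})$. Let $\psi$ be bounded and continuous with standard Gaussian mean zero. Then $\int\phi\,\psi(e_0)\,d\hat\nu_i$ is an average of bounded martingale differences. Its variance is $O(1/t_i)$, so it tends to zero almost surely. Applying this to a countable determining family of pairs $(\phi,\psi)$ shows that, almost surely, every limit point is a feedback law.

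The empirical moments converge along each weakly convergent subsequence. Indeed, $\xi_0$ is an $L^2$ limit of bounded continuous functions of finitely many innovations, and the ergodic theorem transfers this approximation to time averages. By (20), almost surely,
$$\limsup_i\ \max_v\ \min_{\mathcal A_v\times\mathfrak F}\ t_i^{-1}\big[\Lambda_{t_i}(\mu,f)-\Lambda_{t_i}(\mu',f')\big]\le\Gamma^{\mathfrak F}(\mu,f).$$

By (19), there are fixed finite sets $\mathcal N_v\subseteq\mathcal A_v\times\mathfrak F$ with the following property. With probability tending to one, each $\mathcal N_v$ contains a point against which the log-likelihood ratio is at most $\gamma_1t_i$. A change of measure and (12) give
$$\Pr\nolimits_{\mu,f}(\tau\le t_i)\le o(1)+\sum_v|\mathcal N_v|\,e^{\gamma_1t_i}\delta_i\to0 .$$

*Step 4: a fixed-sample test.* Play each query in a run of length $\lceil18f_+\zeta^{-2}(L+\log 4K)\rceil$. The average over a run of length $n$ has variance at most $f_+/n$. So all the averages are within $\zeta/3$ of their means with probability at least $1-\delta/2$. On that event, the answer $v$ for which $\mathcal A_v$ is farthest from the vector of averages is correct.

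This test uses at most $C_0L$ rounds for a constant $C_0$. Step 3 now gives $\Gamma^{\mathfrak F}\ge1/C_0$ on $\mathcal X$, together with the stated lower bound.

*Step 5: block policies.* A *block policy* $\pi$ is a randomized sampling rule of finite length $n$. It is restarted on consecutive blocks with fresh randomness, and it uses only observations from the current block.

Under $(\mu,f)$, running $\pi$ on all blocks and shifting time uniformly gives a feedback law. By the ergodic theorem, the empirical moments converge almost surely to those of this law. Denote its value by $\gamma_\pi(\mu,f)$.

Each moment involves finitely many blocks. The law of those observations is continuous in total variation as a function of $(\mu,f)$, and its second moments are uniformly bounded. Hence the moments, and therefore $\gamma_\pi$, are continuous on $\mathcal X$.

We claim that $\sup_\pi\gamma_\pi=\Gamma^{\mathfrak F}$. Fix $(\mu,f)$ and a feedback law $\nu$, and define $\pi_n$ as follows. Within a block, it subtracts $\mu_{J_s}$ from $Y_s$ and whitens the residuals under $f$ to obtain $\tilde e_s$. It draws $J_s$ from the conditional law under $\nu$ given $(J_r,e_r)_{1\le r<s}$, with $\tilde e$ in place of $e$.

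Under $(\mu,f)$, the sequence $(J_s,\tilde e_s)_{s\le n}$ then has the $n$-round marginal law of $\nu$. Write $\xi_s=\sum_{k<s}b_{s,k}\tilde e_{s-k}$. Finite-past innovations converge in $L^2$ to infinite-past innovations, so $b_{s,k}\to b_k$ as $s\to\infty$. Both coefficient sequences have squared norm $\mathbb E\xi_0^2$, so the convergence holds in $\ell^2$. Thus the moments of $\pi_n$ tend to those of $\nu$, and Step 1 proves the claim.

By continuity and compactness, for each $\eta'>0$ there is a finite set $\Pi$ of block policies with
$$\max_{\pi\in\Pi}\gamma_\pi\ge\Gamma^{\mathfrak F}-\eta'\qquad\text{on }\mathcal X .$$

*Step 6: the procedure.* Begin with a run of length $\lceil\sqrt L\rceil$ for each query. The sample means and autocovariances are consistent. These quantities depend continuously on $(\mu,f)$ and separate the points of the compact set $\mathcal X$, so a minimum-distance estimate of $(\mu,f)$ is consistent. Choose the $\pi\in\Pi$ with the largest $\gamma_\pi$ at this estimate, and follow it from its next block boundary.

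For stopping, use the mixture form of universal inference (Wasserman et al., 2020). Take a dense sequence $(\mu_i,f_i)_{i\ge1}$ in $\mathcal X$ and put $\bar\Lambda_t=\log\sum_i2^{-i}e^{\Lambda_t(\mu_i,f_i)}$. Return $v$ when
$$\bar\Lambda_t-\max_{\mathcal A_v\times\mathfrak F}\Lambda_t\ge L+\log2 .$$
If this has not happened by time $\lceil2C_0L\rceil$, run the test of Step 4.

A wrong answer from the first rule requires the mean-one martingale $e^{\bar\Lambda_t-\Lambda_t(\mu,f)}$ to reach $2/\delta$. This has probability at most $\delta/2$. The second rule uses deterministic time windows, so its unconditional error probability is also at most $\delta/2$. The procedure is therefore correct, and $\tau\le3C_0L+1$ always.

With probability tending to one, the chosen policy satisfies $\gamma_\pi(\mu,f)\ge\Gamma^{\mathfrak F}-2\eta'$. The initial runs alter only $o(L)$ queries, so they do not affect limiting moments at times of order $L$. Since $\Pi$ is finite, (20) applies to the chosen policy. Moreover, (19) gives $\bar\Lambda_t\ge\Lambda_t(\mu,f)-o(t)$.

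For $\eta'<1/(6C_0)$, it follows that $\tau\le\lceil L/(\Gamma^{\mathfrak F}-3\eta')\rceil$ with probability tending to one. As $\tau/L$ is bounded,
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\mu,f}[\tau]}L\le\frac1{\Gamma^{\mathfrak F}(\mu,f)-3\eta'} .$$
Because $\Gamma^{\mathfrak F}\ge1/C_0$, one sufficiently small $\eta'$ gives the factor $1+\eta$ on all of $\mathcal X$. □

**Proposition 4.3.** Take $d=1$, queries $a_1=1$ and $a_2=-1$, answers $\mathcal V=\{0,1\}$, $\epsilon=1/2$ and $\theta=S=3/2$. Only the answer $0$ is correct, and its alternatives have $h=\theta-\theta'\in[2,3]$. Let $\mathfrak F=\{f,f'\}$, with true spectrum $f\equiv1$ and $f'=10/|1-e^{i\omega}/2|^2$.

Put $x_t=a_{J_t}$ and $z_t=e_t+hx_t$. Alternatives with spectrum $f$ have divergence rate $h^2/2\ge2$. Alternatives with spectrum $f'$ have rate $\frac12\big(Q(h)/10-1+\log10\big)$, where
$$Q(h)=\mathbb E(z_1-z_0/2)^2=\tfrac54(1+h^2)-h^2\,\mathbb E[x_1x_0]-h\,\mathbb E[x_1e_0].$$
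If the queries are independent of the noise, then $Q(2)\le41/4$. The restricted value is therefore at most $\gamma_0=\frac12\big(\frac1{40}+\log10\big)<2$.

Now take the stationary Markov chain $x_{t+1}=-\operatorname{sgn}(2x_t+e_t)$, which defines a feedback law. Here $\mathbb E[x_1e_0]\le0$ and $\mathbb E[x_1x_0]\le1$, so $Q$ is increasing on $[2,3]$. Furthermore,
$$Q(2)=\tfrac{25}4+2\,\mathbb E|2+e_0|>\tfrac{41}4 .$$
The minimum divergence rate under this law exceeds $\gamma_0$, so $\Gamma^{\mathfrak F}>\gamma_0$. □
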